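# Recovering the radial copula of a clustered Archimax copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clustered Archimax copula, all dependence between clusters passes through the copula $Q$ of a latent radial vector. So far, $Q$ has been fitted within parametric families. This paper determines how accurately it can be estimated when nothing is assumed about it. The answer depends on one integer per cluster, the tropical rank $m_k$ of its spectral measure. If every $m_k$ equals the cluster size $d_k$, then $Q$ is a finite signed combination of joint Kendall distributions and can be estimated at the rate $n^{-1/2}$ without smoothing. Otherwise, the minimax rate is $(\log n/n)^{1/(2+\kappa)}$, where $\kappa=\sum_k\{2(d_k-m_k)-1\}_+$. One estimator attains these rates on compact subsets of the open unit cube. It uses a parametric model for the generators, but no knowledge of the margins, the stable tail dependence functions or their tropical ranks.

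## 1. Introduction

Archimax copulas are due to Capéraà, Fougères and Genest (2000) in dimension two, and to Mesiar and Jágr (2013) and Charpentier et al. (2014) in general. They describe an extremal regime, given by a stable tail dependence function (stdf), that is distorted by a random scale. Chatelain, Perreault, Fougères and Nešlehová (2022), henceforth CPFN, give each of $K$ groups of variables its own scale and stdf. Their clustered Archimax copula is the survival copula of
$$\boldsymbol X=(R_1\boldsymbol S_1,\dots,R_K\boldsymbol S_K).$$
The vectors $\boldsymbol S_k$ are independent, so the clusters interact only through the copula $Q$ of $(R_1,\dots,R_K)$, called the radial copula.

The radial variables are latent. CPFN place $Q$ in a parametric family and fit it by a composite likelihood whose terms contain at most one variable per cluster. We ask how much of $Q$ the data reveal without such a family. At first sight this is a hard deconvolution problem: each coordinate of $R_k\boldsymbol S_k$ is $R_k$ times a $\mathrm{Beta}(1,d_k-1)$ error, where $d_k$ is the size of the cluster, and removing this error takes $d_k-1$ derivatives.

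One case is understood. With Archimedean clusters, the model is a hierarchical Kendall copula (Brechmann, 2014), and $R_k$ is the sum of the coordinates of $R_k\boldsymbol S_k$. In general, however, $R_k$ is not a function of its cluster. Inference for a single Archimax copula is developed by Chatelain, Fougères and Nešlehová (2020), by Ng, Hasan and Tarokh (2022), who deconvolve its Kendall distribution numerically, and by Dietrich and Trutschnig (2026), who obtain consistent nonparametric estimators in dimension two. These papers do not concern dependence between radial variables. Joint Kendall distributions of several vectors were introduced by Hofert et al. (2018). For univariate deconvolution with a known error law, see Fan (1991) and, for Beta errors, Brenner Miguel, Comte and Johannes (2021).

In this paper, we show that the number of derivatives lost in cluster $k$ is exactly $d_k-m_k$, where $m_k$ is the tropical rank of its spectral measure. For the logistic, Hüsler–Reiss and Dirichlet models this number is zero, and $Q$ is given by an exact inversion formula. For arbitrary stdfs, we find the minimax rate over all radial copulas and over smoothness classes, and we construct an estimator that attains it.

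Section 2 collects background and Section 3 fixes the model. The inversion formula is in Section 4, followed by examples in Section 5. Section 6 presents the estimator and the optimal rates, and Section 7 is a discussion. Proofs are in Appendices A and B.

## 2. Preliminaries

A $d$-variate stdf has the form $\ell(\boldsymbol x)=\int_{\Delta_d}\max_l(x_lw_l)\,\mu(d\boldsymbol w)$. Its spectral measure $\mu$ lives on the unit simplex $\Delta_d$ and satisfies $\int w_l\,d\mu=1$ for all $l$. We write
$$\ell^{[i]}(\boldsymbol x)=\ell(x_1,\dots,x_i,0,\dots,0).$$
By Charpentier et al. (2014), there is a random vector $\boldsymbol S$ with
$$\Pr(\boldsymbol S>\boldsymbol s)=\{1-\ell(\boldsymbol s)\}_+^{d-1}.\tag{2.1}$$
If $R>0$ is independent of $\boldsymbol S$, then $R\boldsymbol S$ has survival function $\psi\circ\ell$, where $\psi(t)=\mathrm E(1-t/R)_+^{d-1}$. The functions $\psi$ obtained in this way are the $d$-monotone Archimedean generators (McNeil and Nešlehová, 2009). The inverse of $\psi$ is denoted by $\phi$.

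For $j\le q$, let $B_{j,q}$ be a $\mathrm{Beta}(j,q-j)$ variable, with $B_{q,q}=1$. Let $\Gamma_j$ be $\mathrm{Gamma}(j,1)$ and let $E_1,E_2,\dots$ be unit exponential. With all variables independent,
$$\Gamma_qB_{j,q}\overset d=\Gamma_j,\qquad \log B_{j,q}\overset d=-\sum_{r=j}^{q-1}E_r/r.\tag{2.2}$$

The next definition applies the tropical rank of Develin, Santos and Sturmfels (2005), in multiplicative notation, to the support of $\mu$.

**Definition 2.1.** A nonnegative $j\times j$ matrix $(w_{al})$ is *tropically nonsingular* if $\max_\pi\prod_aw_{a\pi(a)}$ is positive and is attained by exactly one permutation $\pi$. The *tropical rank* of $\ell$ is the largest $j$ such that some $j$ points of the support of $\mu$, restricted to some $j$ coordinates, form a tropically nonsingular matrix.

## 3. Model and notation

There are $K\ge2$ known clusters, of sizes $d_k\ge2$. Cluster $k$ has a $d_k$-monotone generator $\psi_k$ and a stdf $\ell_k$. These determine the laws of $R_k$ and $\boldsymbol S_k$ as in Section 2. The vectors $\boldsymbol R,\boldsymbol S_1,\dots,\boldsymbol S_K$ are independent and $\boldsymbol R$ has copula $Q$. With $\boldsymbol X_k=R_k\boldsymbol S_k$, the clustered Archimax copula is the law of $\boldsymbol U$, where $U_{kl}=\psi_k(X_{kl})$.

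Let $m_k$ be the tropical rank of $\ell_k$, and set
$$\nu_k=d_k-m_k,\qquad J=\{k:\nu_k\ge1\},\qquad \kappa=\sum_{k\in J}(2\nu_k-1).\tag{3.1}$$
We say that cluster $k$ has *full rank* if $\nu_k=0$.

It is convenient to take logarithms. Let $\boldsymbol Z=\log\boldsymbol R$ have distribution function $F=Q(F_1,\dots,F_K)$. Put $\tilde Z_k=Z_k+\log B_k$, where the $B_k$ are distributed as $B_{m_k,d_k}$, independently of each other and of $\boldsymbol R$.

Let $V_{ki}$ be the joint distribution function of $(U_{k1},\dots,U_{ki})$ evaluated at that same vector. Its law is the Kendall distribution of the first $i$ variables of cluster $k$. Set
$$Z_{ki}=\log\phi_k(V_{ki})=\log\ell_k^{[i]}(\boldsymbol X_k).$$
Multi-indices $\boldsymbol i$ range over $\prod_k\{1,\dots,d_k\}$, and $\boldsymbol Z_{\boldsymbol i}=(Z_{1i_1},\dots,Z_{Ki_K})$.

## 4. An inversion formula

We first describe one cluster. Below, $\boldsymbol e_j$ is the $j$th unit vector.

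**Proposition 4.1.** *Let $\ell$ be a $d$-variate stdf of tropical rank $m$, and let $\boldsymbol S$ satisfy (2.1).*

*(i) $\boldsymbol S\overset d=B_{m,d}\,\boldsymbol S'$ for a positive random vector $\boldsymbol S'$ independent of $B_{m,d}$.*

*(ii) There is a lower triangular stochastic matrix $P=(p_{ij})$ such that, for each $i\le d$, the law of $\ell^{[i]}(\boldsymbol S)$ is the mixture of the laws of $B_{1,d},\dots,B_{d,d}$ with weights $p_{i1},\dots,p_{id}$.*

*(iii) The row space of $P$ is spanned by $\boldsymbol e_1,\dots,\boldsymbol e_m$, and $p_{dm}>0$.*

Part (i) isolates a noise factor shared by all coordinates. Parts (ii) and (iii) show that the remaining noise can be cancelled by a linear combination. Let $P_k$ be the matrix of cluster $k$. By (iii), there is a vector $\boldsymbol c_k$ with
$$\boldsymbol c_k^\top P_k=\boldsymbol e_{m_k}^\top.\tag{4.1}$$
We take $\boldsymbol c_k^\top$ to be the last row of the Moore–Penrose inverse of the matrix formed by the first $m_k$ columns of $P_k$. Write $c_{\boldsymbol i}=\prod_kc_{ki_k}$. These weights depend only on the stdfs.

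**Theorem 4.1.** *For every clustered Archimax copula and every bounded measurable $f$,*
$$\mathrm Ef(\tilde{\boldsymbol Z})=\sum_{\boldsymbol i}c_{\boldsymbol i}\,\mathrm Ef(\boldsymbol Z_{\boldsymbol i}).\tag{4.2}$$
*Conversely, $\boldsymbol U$ can be generated from $\tilde{\boldsymbol Z}$ by a Markov kernel that does not depend on $Q$.*

*Consequently, if two models differ only in their radial copulas, the total variation distances $\delta_U$ and $\delta_{\tilde Z}$ between their laws of $\boldsymbol U$ and of $\tilde{\boldsymbol Z}$ satisfy*
$$\delta_U\le\delta_{\tilde Z}\le\delta_U\prod_k\|\boldsymbol c_k\|_1.$$

When all clusters have full rank, $\tilde{\boldsymbol Z}=\boldsymbol Z$, which gives the following.

**Corollary 4.1.** *If $\kappa=0$, then $\boldsymbol c_k^\top$ is the last row of $P_k^{-1}$ and, for all $\boldsymbol z\in\mathbb R^K$,*
$$Q\{F_1(z_1),\dots,F_K(z_K)\}=\sum_{\boldsymbol i}c_{\boldsymbol i}\Pr(\boldsymbol Z_{\boldsymbol i}\le\boldsymbol z).\tag{4.3}$$

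**Remark 4.1.** For Archimedean clusters, $P_k$ is the identity and (4.3) reduces to the representation in Brechmann (2014). For $d=2$, Proposition 4.1(ii) is the known formula for the Kendall distribution (Ghoudi, Khoudraji and Rivest, 1998; Capéraà, Fougères and Genest, 2000). For logistic stdfs, the Beta mixture appears in Mai and Wang (2021). In general, row $i$ of $P$ is the law of the number of blocks in a hitting scenario, a notion due to Wang and Stoev (2011) and Dombry and Éyi-Minko (2013).

## 5. Insights into the tropical rank

**Example 5.1** (Full rank). For Lebesgue-almost every $d$-tuple of points of $\Delta_d$, the $d!$ products in Definition 2.1 are positive and distinct. Hence $m=d$ whenever $\mu$ has a nonzero absolutely continuous part. This covers the nondegenerate logistic, Hüsler–Reiss and Dirichlet models. The stdf $x_1+\dots+x_d$ also has full rank, as does every bivariate stdf other than the maximum.

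**Example 5.2** (Logistic weights). Let $\ell(\boldsymbol x)=\|\boldsymbol x\|_\vartheta$. The vector $\boldsymbol\xi=\Gamma_d\boldsymbol S$ has survival function $e^{-\ell}$. It can thus be written $\xi_l=(E_l/M)^{1/\vartheta}$, with $M$ an independent positive stable variable. Computing $\mathrm E\{\ell^{[i]}(\boldsymbol\xi)^s\}/\mathrm E(\xi_1^s)$ from this representation and from Proposition 4.1(ii) gives
$$\binom{s/\vartheta+i-1}{i-1}=\sum_jp_{ij}\binom{s+j-1}{j-1}.$$
The weights are therefore determined by the polynomial identity
$$\sum_{i=1}^dc_i\binom{s+i-1}{i-1}=\binom{\vartheta s+d-1}{d-1}.$$
For $d=3$ and $\vartheta=2$, as in the second cluster of the simulations of CPFN, $\boldsymbol c=(0,-3,4)$.

**Example 5.3** (Deficient rank). A max-linear model with $q$ factors has $m\le q$. Counting factors is not enough, however. The stdf
$$\tfrac12\{\max(x_1,x_2)+\max(x_1,x_3)+\max(x_2,x_3)\}$$
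has three linearly independent spectral atoms. Two permutations tie in Definition 2.1, so that $m=2$.

**Example 5.4** (One variable per cluster). Retaining a single variable from each cluster gives the same experiment as taking every $\ell_k$ to be the maximum. Then $m_k=1$ and $\kappa=\sum_k(2d_k-3)$. For the cluster sizes $9$, $6$ and $7$ in the rainfall study of CPFN, this yields $\kappa=35$.

## 6. Nonparametric inference for $Q$

We observe $n$ independent copies $\boldsymbol Y^1,\dots,\boldsymbol Y^n$ of a vector with unknown continuous margins and a clustered Archimax copula. The stdfs are arbitrary and unknown. As in CPFN, the generators are modeled parametrically.

**Assumption 6.1.** For each $k$, $\psi_k=\psi_{k,\theta_k}$ belongs to a family of $d_k$-monotone generators, indexed by an open Euclidean set, with the following properties.

(i) The map $(\theta,t)\mapsto\psi_{k,\theta}(t)$ is $C^\infty$ for $t>0$ and analytic in $t$. For each $\theta$, the function $(-t)^{d_k}\psi_{k,\theta}^{(d_k)}(t)$ is positive and bounded on $(0,\infty)$.

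(ii) There is an estimator $\hat\theta_k$, based on the componentwise ranks of the data in cluster $k$, such that $\hat\theta_k-\theta_k=O_P(n^{-1/2})$.

Part (i) implies that $Z_k$ has a bounded, positive and smooth density $f_k$. It holds for smoothly parametrized completely monotone families, such as those of Clayton and Joe. Estimators for (ii) are discussed in Section 6.1.1 of CPFN. Known generators are also allowed.

**Remark 6.1.** Without some restriction on the generators, $Q$ is not identifiable. Suppose that the $\ell_k$ are logistic with $\vartheta>1$. By McNeil and Nešlehová (2009), $\boldsymbol S_k^\vartheta$ is $\ell_k(\boldsymbol S_k)^\vartheta$ times an independent uniform vector on the simplex. Thus $\boldsymbol X^\vartheta$ represents the same copula with Archimedean clusters and radial variables $\{R_k\ell_k(\boldsymbol S_k)\}^\vartheta$. These are not comonotone when $R_1=\dots=R_K$.

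### 6.1. The estimator

The distribution function of $\log(R_kB_{j,d_k})$ is
$$F_{kj}(z)=1-\sum_{r=0}^{j-1}\frac{(-e^z)^r}{r!}\psi_k^{(r)}(e^z),$$
and $F_{kd_k}=F_k$. By Proposition 4.1(ii), $Z_{ki}$ has distribution function $H_{ki}=\sum_jp_{k,ij}F_{kj}$. Hence $P_k$ can be found by linear regression, without estimating $\ell_k$. Hats on $\phi_k$, $F_k$ and $F_{kj}$ indicate evaluation at $\hat\theta_k$.

Fix an integer $\beta\ge1$. Let $g\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,\beta-1$. With $\partial$ denoting differentiation, set
$$h=\Big(\frac{\log n}n\Big)^{1/(2\beta+\kappa)},\qquad G_h(y)=\int_{y/h}^\infty g,\qquad \mathcal L_k=\prod_{j=m_k}^{d_k-1}\Big(1+\frac\partial j\Big).$$
Define $\chi_k=\mathcal L_kG_h$ for $k\in J$, and $\chi_k(y)=\mathbf 1(y\le0)$ otherwise. In both cases $\chi_k$ equals $1$ on $[-\infty,-h]$ and $0$ on $[h,\infty]$.

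**Algorithm 6.1.** Split $\{1,\dots,n\}$ into two halves $\mathcal N_1$ and $\mathcal N_2$.

1. Compute $\hat\theta_k$ from $\mathcal N_1$. For $t\in\mathcal N_2$, let $\hat V_{ki}^t$ be the proportion of $s\in\mathcal N_1$ such that $Y_{kl}^s\le Y_{kl}^t$ for all $l\le i$. Put $\hat Z_{ki}^t=\log\hat\phi_k(\hat V_{ki}^t)\in[-\infty,\infty]$.
2. Project the empirical distribution function $\hat H_{ki}$ of the $\hat Z_{ki}^t$ on the span of $\hat F_{k1},\dots,\hat F_{ki}$ in $L^2[0,1]$. The coefficients form row $i$ of the lower triangular matrix $\hat P_k$.
3. Let $\hat m_k$ be the largest $j$ such that $\hat p_{k,d_kj}>n^{-1/4}$, or $1$ if there is none. Compute $\hat{\boldsymbol c}_k$, $h$ and $\chi_k$ with $(\hat P_k,\hat m_k)$ in place of $(P_k,m_k)$.
4. Return
$$\hat Q(\boldsymbol u)=\frac1{|\mathcal N_2|}\sum_{t\in\mathcal N_2}\ \prod_{k=1}^K\ \sum_{i=1}^{d_k}\hat c_{ki}\,\chi_k\{\hat Z_{ki}^t-\hat F_k^{-1}(u_k)\}.$$

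### 6.2. Optimal rates

Let $\Pi$ be the independence copula. For $L>0$, let $\mathcal Q_\beta(L)$ consist of the copulas $Q$ such that the weak partial derivatives of $Q-\Pi$ of orders $1,\dots,\beta$ are bounded by $L$. Note that $\mathcal Q_1(1)$ is the set of *all* $K$-variate copulas. Fix $\epsilon\in(0,1/2)$ and let $\|\cdot\|_\epsilon$ be the supremum norm on $[\epsilon,1-\epsilon]^K$. Define
$$r_n=\begin{cases}n^{-1/2}&\text{if }\kappa=0,\\[2pt](\log n/n)^{\beta/(2\beta+\kappa)}&\text{if }\kappa>0.\end{cases}$$
The following is our main result.

**Theorem 6.1.** *Fix arbitrary stdfs $\ell_1,\dots,\ell_K$, let $\kappa$ be as in (3.1), and suppose that Assumption 6.1 holds.*

*(i) The estimator of Algorithm 6.1 satisfies $\|\hat Q-Q\|_\epsilon=O_P(r_n)$, uniformly in $Q\in\mathcal Q_\beta(L)$.*

*(ii) There is $c_0>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde Q}\ \sup_{Q\in\mathcal Q_\beta(L)}\Pr(\|\tilde Q-Q\|_\epsilon\ge c_0r_n)>0.$$
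*The infimum is over all estimators, including those that know the margins, the generators and the stdfs.*

**Corollary 6.1.** *In the setting of Theorem 6.1, for any $\beta$ and $L$, the rate $n^{-1/2}$ is attainable over $\mathcal Q_\beta(L)$ if and only if every cluster has full rank. If some cluster does not, the minimax rate over all radial copulas is $(\log n/n)^{1/(2+\kappa)}$.*

Over all radial copulas, two clusters with the trivariate stdf of Example 5.3 give the rate $(\log n/n)^{1/4}$. In Example 5.4, one station per cluster gives $(\log n/n)^{1/37}$, whereas the complete clusters give $n^{-1/2}$ if they have full rank.

### 6.3. Clusters of full rank

When $\kappa=0$, no smoothing takes place and the sample need not be split. The next result is in the spirit of the limit theorem for Kendall's process of Barbe et al. (1996). It requires no smoothness of the stdfs.

**Theorem 6.2.** *Suppose that $\kappa=0$ and that Assumption 6.1 holds. Run Algorithm 6.1 with $\mathcal N_1=\mathcal N_2=\{1,\dots,n\}$. Then $\|\hat Q-Q\|_\epsilon=O_P(n^{-1/2})$, uniformly over all copulas $Q$.*

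*Suppose in addition that $Q$ is $C^1$ on $(0,1)^K$ and that each $\hat\theta_k$ is asymptotically linear, with a centered, square integrable influence function. Then $\sqrt n(\hat Q-Q)$ converges weakly in $\ell^\infty([\epsilon,1-\epsilon]^K)$ to a centered Gaussian process with continuous paths.*

## 7. Discussion

For the usual stdfs, the latent radial copula can be estimated at the same rate as the copula of an observed vector. A parametric choice for $Q$, such as the Gaussian copula used by CPFN, can therefore be compared with a nonparametric estimate.

Two limitations should be noted. First, the results hold for fixed stdfs and cluster sizes, and the constants can be large. In Example 5.2, $c_d=\vartheta^{d-1}$, so large and strongly dependent clusters may require large samples. Second, the loss excludes the boundary of the cube. For $\beta=1$ this is needed only to handle the estimated nuisance parameters: if they are known, the bias and variance bounds of Appendix B.2 hold on all of $\mathbb R^K$, and the same rate holds with $\epsilon=0$. Semiparametric efficiency in the full rank case is not addressed here.

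## Appendix A. Proofs of Section 4

### A.1. Auxiliary results

Let $\{(t_a,\boldsymbol w_a)\}$ be a Poisson process on $(0,\infty)\times\Delta_d$ with intensity $dt\,\mu(d\boldsymbol w)$, and put $\xi_l=\min_at_a/w_{al}$. Then $\Pr(\boldsymbol\xi>\boldsymbol x)=e^{-\ell(\boldsymbol x)}$. For each $l$, the finite ratios $t_a/w_{al}$ form a unit rate Poisson process, so the minimum is almost surely attained by one atom. Let $N_i$ be the number of distinct atoms that attain $\xi_1,\dots,\xi_i$. Set
$$p_{ij}=\Pr(N_i=j),\qquad\boldsymbol\Theta_i=(\xi_1,\dots,\xi_i)/\ell^{[i]}(\boldsymbol\xi).$$

**Lemma A.1.** *Given $N_i=j$, the variable $\ell^{[i]}(\boldsymbol\xi)$ is $\mathrm{Gamma}(j,1)$ and independent of $\boldsymbol\Theta_i$.*

*Proof.* For $j$ points $(t_a,\boldsymbol w_a)$, put $x_l=\min_{a\le j}t_a/w_{al}$ for $l\le i$. Let $\mathcal D$ be the set where each $x_l$ is finite and uniquely attained, and each point attains at least one $x_l$. The Mecke formula, used as in Dombry and Éyi-Minko (2013), gives
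$$\mathrm E\{f(\xi_1,\dots,\xi_i);N_i=j\}=\frac1{j!}\int_{\mathcal D}f(\boldsymbol x)e^{-\ell^{[i]}(\boldsymbol x)}\,d\boldsymbol t\,d\mu^{\otimes j}=\int fe^{-\ell^{[i]}}d\lambda_j.$$
Here $\lambda_j$ is the image of $\mathbf 1_{\mathcal D}\,d\boldsymbol t\,d\mu^{\otimes j}/j!$ under $\boldsymbol x$.

Multiplying $\boldsymbol t\in(0,\infty)^j$ by $r$ preserves $\mathcal D$ and multiplies $\boldsymbol x$ by $r$. Hence, for Borel sets $A$,
$$\lambda_j\{\ell^{[i]}\le r,\ \boldsymbol x/\ell^{[i]}\in A\}=r^j\lambda_j\{\ell^{[i]}\le1,\ \boldsymbol x/\ell^{[i]}\in A\}.$$
This is finite, because $e^{-\ell^{[i]}}\lambda_j$ has mass at most one. On $\{N_i=j\}$, the law of $(\ell^{[i]}(\boldsymbol\xi),\boldsymbol\Theta_i)$ is thus the product of $r^{j-1}e^{-r}dr$ and a finite measure. ∎

The deterministic part of the next lemma is the criterion for strong regularity of Butkovič and Hevery (1985). A related cycle condition is used for max-linear networks by Améndola et al. (2022).

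**Lemma A.2.** *The largest $j$ with $p_{dj}>0$ is the tropical rank $m$.*

*Proof.* Suppose that $N_d=j$. Label the minimizing atoms $1,\dots,j$, and relabel the coordinates so that atom $a$ attains $\xi_a$. Then
$$w_{aa}/t_a>w_{ba}/t_b\qquad(a,b\le j,\ a\ne b).\tag{A.1}$$
Taking products shows that the identity is the only maximizing permutation for $(w_{ab})_{a,b\le j}$, and that its product is positive. The atoms lie in the support of $\mu$ almost surely, so $j\le m$.

Conversely, take $m$ points of the support that give a tropically nonsingular matrix, labeled so that the identity is optimal. On the complete directed graph on $\{1,\dots,m\}$, give the edge $b\to a$ the weight $w_{ba}/w_{aa}+\eta$. For $\eta=0$, the product of the weights along any simple cycle is less than one. This remains true for some $\eta>0$.

Let $t_b$ be the largest product along a walk starting at $b$, where the empty walk has product one. It is finite, since deleting a cycle increases the product. Moreover $t_b\ge(w_{ba}/w_{aa}+\eta)t_a$, so (A.1) holds.

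The inequalities (A.1) persist on small disjoint neighborhoods of the points $(t_a,\boldsymbol w_a)$, each of positive intensity. Let $t^*$ exceed all the ratios $t_a/w_{aa}$ on these neighborhoods. With positive probability, the process has one atom in each neighborhood and no other atom with $t\le t^*$. On this event $N_d\ge m$. ∎

### A.2. Proof of Proposition 4.1

Take the Beta and Gamma variables independent of everything else. By Lemma A.1 and (2.2), $\Gamma_dB_{N_i,d}\boldsymbol\Theta_i$ is distributed as $(\xi_1,\dots,\xi_i)$. So is $\Gamma_d(S_1,\dots,S_i)$, because $\mathrm E(1-x/\Gamma_d)_+^{d-1}=e^{-x}$. The characteristic function of $\log\Gamma_d$ has no zeros, so it can be cancelled after taking logarithms. Therefore
$$(S_1,\dots,S_i)\overset d=B_{N_i,d}\,\boldsymbol\Theta_i.$$
Since $\ell^{[i]}(\boldsymbol\Theta_i)=1$ and $N_i\le i$, this proves (ii).

By Lemma A.2, $N_d\le m$ almost surely. Part (i) then follows from (2.2), with $\boldsymbol S'=B_{N_d,m}\boldsymbol\Theta_d$.

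Finally, $N_1=1$ and $N_i\le N_{i+1}\le N_i+1$. The position of the last nonzero entry of row $i$ of $P$ thus moves from $1$ to $m$ in steps of zero or one. Choosing one row for each position gives a triangular basis of the span of $\boldsymbol e_1,\dots,\boldsymbol e_m$. This proves (iii). ∎

### A.3. Proof of Theorem 4.1

We have $Z_{ki}=Z_k+\log\ell_k^{[i]}(\boldsymbol S_k)$. By independence and Proposition 4.1(ii),
$$\mathrm Ef(\boldsymbol Z_{\boldsymbol i})=\sum_{\boldsymbol j}\Big(\prod_kp_{k,i_kj_k}\Big)\,\mathrm Ef\{(Z_k+\log B_{j_k,d_k})_{k\le K}\},$$
where the Beta variables are independent of each other and of $\boldsymbol Z$. Multiply by $c_{\boldsymbol i}$ and sum over $\boldsymbol i$. By (4.1), only $\boldsymbol j=(m_1,\dots,m_K)$ remains, which gives (4.2).

By Proposition 4.1(i), the model can be realized as
$$\boldsymbol X_k=e^{\tilde Z_k}\boldsymbol S_k',\tag{A.2}$$
with the $\boldsymbol S_k'$ independent of each other and of $(\boldsymbol R,B_1,\dots,B_K)$. This provides the Markov kernel and shows that $\delta_U\le\delta_{\tilde Z}$. The other inequality follows by applying (4.2) to indicators, since each $\boldsymbol Z_{\boldsymbol i}$ is a function of $\boldsymbol U$. ∎

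## Appendix B. Proofs of Section 6

The symbol $\lesssim$ hides constants that depend neither on $n$ nor on $Q\in\mathcal Q_\beta(L)$. We compute $h$ and $\chi_k$ from the true tropical ranks, which Lemma B.2 justifies. Let $I$ be a compact interval containing $[0,1]$ and a neighborhood of each $F_k^{-1}[\epsilon,1-\epsilon]$, and let $I'=I+[-1,1]$. Since the densities $f_k$ are bounded, $F$ is Lipschitz on $\mathbb R^K$, uniformly in $Q$.

### B.1. Auxiliary results

We use the following form of Proposition 2.1 in Giné and Guillou (2001). Let $\mathcal F$ be a class of functions bounded by $b$, with second moments at most $v\le b^2$. Suppose that its $L^2$ covering numbers at radius $\tau b$ are bounded by a fixed polynomial in $1/\tau$, for all probability measures. Then the empirical measure $\mathbb P_n$ satisfies
$$\mathrm E\sup_{f\in\mathcal F}|\mathbb P_nf-\mathrm Ef|\lesssim\sqrt{v\lambda/n}+b\lambda/n,\qquad\lambda=\log(2b^2/v).\tag{B.1}$$
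The covering condition holds for indicators of orthants and for translates of a function whose total variation is $\lesssim b$ (Nolan and Pollard, 1987). It is preserved by differences, by products and by composition with a fixed map.

Let $\mathcal L_k^*=\prod_{j=m_k}^{d_k-1}(1-\partial/j)$, and let $f$ be smooth and bounded, with bounded derivatives. Integration by parts gives $\mathrm E(f\pm f'/j)(z\mp E_j/j)=f(z)$. By (2.2),
$$\mathrm E(\mathcal L_kf)(z+\log B_k)=f(z)=\mathrm E(\mathcal L_k^*f)(z-\log B_k).\tag{B.2}$$

Now fix $(k,i)$ and write $\zeta=\log\ell_k^{[i]}$. Let $\psi_k(e^{\zeta(\boldsymbol x)})+\alpha(\boldsymbol x)$ be the proportion of $s\in\mathcal N_1$ such that $X_{kl}^s\ge x_l$ for all $l\le i$. Thus $\alpha$ is a centered empirical survival function. Set
$$\hat\zeta=\log\hat\phi_k\{\psi_k(e^\zeta)+\alpha\},\qquad D=\hat\zeta-\zeta.$$
Almost surely, $\hat Z_{ki}^t=\hat\zeta(\boldsymbol X_k^t)$. Along rays, $\zeta(e^w\boldsymbol x)=\zeta(\boldsymbol x)+w$, and $\hat\zeta(e^w\boldsymbol x)$ is nondecreasing in $w$. Put $\omega_n=(h\log n/n)^{1/2}$.

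**Lemma B.1.** *For each $\eta>0$ there is a constant $A$ such that, for large $n$ and all $Q$, the following hold with probability at least $1-\eta$.*

*(a) $|D(\boldsymbol x)|\le An^{-1/2}$ whenever $\zeta(\boldsymbol x)\in I'$.*

*(b) If $\kappa>0$, then $|D(e^w\boldsymbol x)-D(\boldsymbol x)|\le A\omega_n$ whenever $\zeta(\boldsymbol x)\in I$ and $|w|\le2h$.*

*(c) Let $z\in I$ and $2An^{-1/2}\le\rho\le1$. If $\zeta(\boldsymbol x)\ge z+\rho$, then $\hat\zeta(\boldsymbol x)\ge z+\rho/2$. If $\zeta(\boldsymbol x)\le z-\rho$, then $\hat\zeta(\boldsymbol x)\le z-\rho/2$.*

*Proof.* The statement involves a single cluster, whose law does not depend on $Q$. We have $D=\Phi(\zeta,\hat\theta_k-\theta_k,\alpha)$, where
$$\Phi(y,\tau,a)=\log\phi_{k,\theta_k+\tau}\{\psi_k(e^y)+a\}-y.$$
This function is smooth near $I'\times\{0\}\times\{0\}$ and vanishes at $(\tau,a)=(0,0)$. On such a neighborhood, $|\Phi|+|\partial_y\Phi|\lesssim|\tau|+|a|$ and $|\partial_a\Phi|\lesssim1$. Since $\sup|\alpha|=O_P(n^{-1/2})$, part (a) follows.

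The increment $\alpha(e^w\boldsymbol x)-\alpha(\boldsymbol x)$ is the centered empirical mean of a difference of indicators of nested orthants. That difference has second moment at most $|w|$, because $t|\psi_k'(t)|\le1$ by convexity. By (B.1), the increment is $O_P(\omega_n)$, uniformly in $\boldsymbol x$ and $|w|\le2h$. The change in the first argument of $\Phi$ contributes $O_P(hn^{-1/2})$, which is smaller. This proves (b).

For (c), move along the ray through $\boldsymbol x$ to the point where $\zeta=z\pm\rho$, and use monotonicity and (a). ∎

**Lemma B.2.** *Uniformly in $Q$, $\Pr(\hat m_k=m_k)\to1$ and $\hat{\boldsymbol c}_k-\boldsymbol c_k=O_P(n^{-1/2})$.*

*Proof.* Take $\rho=2An^{-1/2}$ in Lemma B.1(c). For $z\in I$, $\hat H_{ki}(z)$ lies between the values at $z-\rho$ and $z+\rho$ of the empirical distribution function of the true $Z_{ki}^t$. As $H_{ki}$ is Lipschitz, $\sup_I|\hat H_{ki}-H_{ki}|=O_P(n^{-1/2})$.

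The functions $F_{k1},\dots,F_{kd_k}$ are linearly independent on $[0,1]$. Indeed, a relation $\sum_ja_jF_{kj}=0$ extends to $\mathbb R$ by analyticity. Taking characteristic functions gives
$$\sum_ja_j\prod_{r=j}^{d_k-1}\frac r{r+\mathrm is}=0$$
for $s$ near zero. These rational functions have distinct degrees, so all $a_j$ vanish.

The Gram matrices in step 2 are therefore invertible at $\theta_k$, and they are smooth in $\theta$. Hence $\hat P_k-P_k=O_P(n^{-1/2})$. Both claims now follow from Proposition 4.1(iii), since the Moore–Penrose inverse is smooth at matrices of full column rank. ∎

Neither lemma requires $\mathcal N_1$ and $\mathcal N_2$ to be disjoint.

### B.2. Proof of Theorem 6.1(i)

Let $F^h(\boldsymbol z)=\mathrm E\prod_k\chi_k(\tilde Z_k-z_k)$. By (B.2),
$$F^h(\boldsymbol z)=\int F(\boldsymbol z+h\boldsymbol y)\prod_{k\in J}g(y_k)\,dy_k,$$
where $y_k=0$ for $k\notin J$. So $F^h$ is bounded and Lipschitz, uniformly in $h$ and $Q$. It equals $F$ if $\kappa=0$. Otherwise, Taylor's formula gives $|F^h-F|\lesssim h^\beta=r_n$ on $I^K$.

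Define
$$T_{\boldsymbol i}(\boldsymbol z)=\mathrm E\prod_k\chi_k(Z_{ki_k}-z_k),\qquad\hat T_{\boldsymbol i}(\boldsymbol z)=\frac1{|\mathcal N_2|}\sum_{t\in\mathcal N_2}\prod_k\chi_k(\hat Z_{ki_k}^t-z_k).$$
By (4.2), $\sum_{\boldsymbol i}c_{\boldsymbol i}T_{\boldsymbol i}=F^h$. The main task is to show that
$$\sup_{I^K}|\hat T_{\boldsymbol i}-T_{\boldsymbol i}|=O_P(r_n).\tag{B.3}$$

Fix $\boldsymbol i$, and write $\zeta_k,\hat\zeta_k,D_k$ for the functions attached to $(k,i_k)$. Condition on the data in $\mathcal N_1$, and assume that the conclusions of Lemma B.1 hold for every $k$. Represent a new observation as in (A.2) and put $\sigma_k=\zeta_k(\boldsymbol S_k')$. Then $\zeta_k(\boldsymbol X_k)=\tilde Z_k+\sigma_k$. Hence $T_{\boldsymbol i}(\boldsymbol z)=\mathrm EF^h(\boldsymbol z-\boldsymbol\sigma)$, which is bounded.

For $\boldsymbol z\in I^K$, we freeze the error $D_k$ at the point where the ray through $\boldsymbol X_k$ meets the level $z_k$. Set $\delta_k=D_k(e^{z_k-\sigma_k}\boldsymbol S_k')$ for $k\in J$, and $\delta_k=0$ otherwise. Let
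$$a_k=\chi_k\{\hat\zeta_k(\boldsymbol X_k)-z_k\},\qquad b_k=\chi_k\{\zeta_k(\boldsymbol X_k)+\delta_k-z_k\}.$$
The pair $(\boldsymbol\sigma,\boldsymbol\delta)$ is independent of $\tilde{\boldsymbol Z}$. By Lemma B.1(a),
$$\mathrm E\prod_kb_k=\mathrm EF^h(\boldsymbol z-\boldsymbol\sigma-\boldsymbol\delta)=T_{\boldsymbol i}(\boldsymbol z)+O(n^{-1/2}).\tag{B.4}$$

Let $W_k$ be the indicator of $|\zeta_k(\boldsymbol X_k)-z_k|\le\rho_k$, where $\rho_k=2h$ for $k\in J$ and $\rho_k=2An^{-1/2}$ otherwise. By Lemma B.1(c), $a_k=b_k\in\{0,1\}$ when $W_k=0$. For $k\in J$, we have $|\chi_k|\lesssim h^{-\nu_k}$ and $|\chi_k'|\lesssim h^{-\nu_k-1}$. With Lemma B.1(b), this gives
$$|a_k|+|b_k|\lesssim1+h^{-\nu_k}W_k,\qquad|a_k-b_k|\lesssim\omega_nh^{-\nu_k-1}W_k.$$
For $k\notin J$, both $a_k$ and $b_k$ are indicators and $|a_k-b_k|\le W_k$.

For $k\in J$, $\log B_k$ has a bounded density. Given $\boldsymbol R$ and the $\boldsymbol S_k'$, the $W_k$ with $k\in J$ are therefore independent, with means $\lesssim h$. The remaining $W_k$ are fixed by this conditioning, and they satisfy $\mathrm EW_k\lesssim n^{-1/2}$ because $f_k$ is bounded. It follows that
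$$\mathrm E\prod_ka_k^2\lesssim\prod_{k\in J}h^{1-2\nu_k}=h^{-\kappa}.\tag{B.5}$$
Replacing one factor at a time also gives
$$\Big|\mathrm E\prod_ka_k-\mathrm E\prod_kb_k\Big|\lesssim\Big(|J|\frac{\omega_n}h+n^{-1/2}\Big)h^{(|J|-\kappa)/2}\lesssim r_n.\tag{B.6}$$
The last inequality is clear if $J$ is empty. Otherwise, it follows from $|J|\ge1$ and $\{\log n/(nh^\kappa)\}^{1/2}=r_n$.

Now apply (B.1) to the functions $\prod_ka_k$, indexed by $\boldsymbol z\in I^K$. This is allowed because $h^{\nu_k}\chi_k$ has bounded total variation, uniformly in $h$. If $\kappa=0$, take $b=v=1$. Otherwise, take $b\asymp h^{-\sum\nu_k}$ and, by (B.5), $v\asymp h^{-\kappa}$. Since $\sum_k\nu_k\le\kappa$, the resulting bound is $\lesssim r_n$ in both cases. Together with (B.4) and (B.6), this proves (B.3).

Finally, put $z_k=F_k^{-1}(u_k)$ and $\hat z_k=\hat F_k^{-1}(u_k)$. Uniformly on $[\epsilon,1-\epsilon]^K$, $\hat{\boldsymbol z}-\boldsymbol z=O_P(n^{-1/2})$. By Lemma B.2 and (B.3),
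$$\hat Q(\boldsymbol u)=\sum_{\boldsymbol i}\hat c_{\boldsymbol i}\hat T_{\boldsymbol i}(\hat{\boldsymbol z})=F^h(\hat{\boldsymbol z})+O_P(r_n)=Q(\boldsymbol u)+O_P(r_n),$$
uniformly in $\boldsymbol u$ and $Q$. ∎

### B.3. Proof of Theorem 6.1(ii)

By Theorem 4.1, the Kullback–Leibler divergence between two laws of $\boldsymbol U$ is at most that between the corresponding laws of $\tilde{\boldsymbol Z}$. The latter is at most their $\chi^2$ divergence.

By Theorems 2.2 and 2.5 in Tsybakov (2009), it suffices to find $Q^0,\dots,Q^M\in\mathcal Q_\beta(L)$ at mutual distances $\gtrsim r_n$ such that one of the following holds:

- $M=1$ and the $n$-sample divergence from $Q^0$ is bounded;
- $M\to\infty$ and each $n$-sample divergence from $Q^0$ is at most $(\log M)/10$.

Let $z_k^0=F_k^{-1}(1/2)$, and take $\gamma\in C_c^\infty(-1,1)$ with $\gamma(0)=1$.

If $\kappa=0$, let $\boldsymbol Z$ have distribution function $\prod_kF_k(z_k)$ or
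$$\prod_kF_k(z_k)+n^{-1/2}\prod_k\gamma(z_k-z_k^0).$$
The $f_k$ are smooth and positive. For large $n$, both expressions are therefore distribution functions with margins $F_k$ and copulas in $\mathcal Q_\beta(L)$. Their $\chi^2$ divergence is $\lesssim1/n$, and their copulas differ by $n^{-1/2}$ at $(1/2,\dots,1/2)$.

Now suppose that $\kappa>0$. Let $M=\lfloor h^{-1/2}\rfloor$ and $z_{kr}=z_k^0+4rh$ for $1\le r\le M$. Let $q\in C_c^\infty(-2,2)$ be a probability density that is positive on $[-1,1]$. For $k\in J$, put
$$q_{kr}(z)=\frac1hq\Big(\frac{z-z_{kr}}h\Big),\qquad\tilde\gamma_{kr}(z)=h^{\nu_k}\gamma\Big(\frac{z-z_{kr}}h\Big),\qquad\gamma_{kr}=\mathcal L_k^*\tilde\gamma_{kr}.$$
For $k\notin J$, put $q_{kr}=f_k$ and $\gamma_{kr}=\tilde\gamma_{kr}=\gamma(\cdot-z_k^0)$. For constants $\delta,\eta>0$, let $w=\delta Mh^\beta\le\delta$ and define
$$f^0=\delta h^\beta\sum_{r=1}^M\bigotimes_kq_{kr}+(1-w)^{1-K}\bigotimes_k\Big(f_k-\delta h^\beta\sum_{r=1}^Mq_{kr}\Big),$$
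$$f^r=f^0+\eta h^\beta\bigotimes_k\gamma_{kr}'.$$
The first term of $f^0$ places extra mass where the perturbations occur. It is needed when $\beta<|J|$, since the perturbations are then unbounded as $h\to0$.

*The $f^r$ are densities with margins $f_k$.* For $k\in J$, the $q_{kr}$ have disjoint supports in a fixed compact set and are $\lesssim1/h$. Since $\beta\ge1$, a small $\delta$ ensures that $\delta h^\beta\sum_rq_{kr}\le f_k/2$ for all $k$. The second term of $f^0$ is then at least $2^{-K}\bigotimes_kf_k$. Also $|\gamma_{kr}'|\lesssim q_{kr}$, so $f^r\ge0$ if $\eta/\delta$ is small. Direct integration shows that $f^0$ has margins $f_k$. So does $f^r$, because $\int\gamma_{kr}'=0$ and $K\ge2$. Let $Q^r$ be the copula of $f^r$.

*The $Q^r$ belong to $\mathcal Q_\beta(L)$.* Put $C_{kr}(u)=\int_{-\infty}^{F_k^{-1}(u)}q_{kr}$, which equals $u$ for $k\notin J$. For $k\in J$ and $j\ge1$, the $j$th derivatives of the $C_{kr}$ are $O(h^{-j})$ and have disjoint supports as $r$ varies. Since $Mh^\beta\le1$, the functions
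$$h^\beta\sum_r\prod_kC_{kr}(u_k),\qquad h^\beta\sum_rC_{kr}(u_k),\qquad h^\beta\prod_k\gamma_{kr}\{F_k^{-1}(u_k)\}$$
are bounded uniformly in $n$, together with their derivatives up to order $\beta$. The corresponding derivatives of $Q^r-\Pi$ are thus $O(\delta+\eta)$. They are at most $L$ when $\delta$ and $\eta$ are small.

*Separation.* For $k\in J$,
$$\gamma_{kr}(z_{kr}+hy)=\prod_{j=m_k}^{d_k-1}(h-\partial/j)\,\gamma(y).$$
As $h\to0$, this converges uniformly to a nonzero multiple of $\gamma^{(\nu_k)}(y)$, which does not vanish identically. The functions $\bigotimes_k\gamma_{kr}$ have disjoint supports, and $z_{kr}\to z_k^0$ uniformly in $r$. Taking $z_k=z_k^0$ for $k\notin J$, we obtain $\|Q^r-Q^{r'}\|_\epsilon\gtrsim\eta h^\beta=\eta r_n$ for $0\le r<r'\le M$.

*Divergence.* By (B.2), the densities of $\tilde{\boldsymbol Z}$ under $Q^r$ and $Q^0$ differ by exactly $\eta h^\beta\bigotimes_k\tilde\gamma_{kr}'$. This function is supported in a fixed compact set. On that set the density under $Q^0$ is bounded below, because $f^0\ge2^{-K}\bigotimes_kf_k$. The $\chi^2$ divergence is therefore
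$$\lesssim\eta^2h^{2\beta}\prod_{k\in J}h^{2\nu_k-1}=\eta^2h^{2\beta+\kappa}=\eta^2\,\frac{\log n}n.$$
Since $\log M\asymp\log n$, a small enough $\eta$ gives the required bound. ∎

### B.4. Proof of Theorem 6.2

Keep the notation of Appendix B.2, now with $\boldsymbol S_k'=\boldsymbol S_k$. Then $T_{\boldsymbol i}$ is the distribution function of $\boldsymbol Z_{\boldsymbol i}$, and it is Lipschitz. By Lemma B.1(c), $\hat T_{\boldsymbol i}(\boldsymbol z)$ lies between the values of the empirical distribution function of $\boldsymbol Z_{\boldsymbol i}$ at $\boldsymbol z\pm2An^{-1/2}\mathbf 1$. This gives (B.3), and hence the first claim.

For the second claim, fix $\boldsymbol i$ and consider the compact sets $\mathcal X_k=\{\boldsymbol x\in[0,\infty)^{i_k}:\zeta_k(\boldsymbol x)\in I'\}$. Functions on $\mathcal X_k$ are applied to the first $i_k$ coordinates of a cluster. Uniformly on $\mathcal X_k$,
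$$\sqrt nD_k=\partial_\tau\Phi(\zeta_k,0,0)\sqrt n(\hat\theta_k-\theta_k)+\partial_a\Phi(\zeta_k,0,0)\sqrt n\,\alpha_k+o_P(1).\tag{B.7}$$
By Donsker's theorem, $\sqrt n\boldsymbol D=(\sqrt nD_k)_k$ converges to a centered Gaussian process with continuous paths. The convergence is joint with that of the $\sqrt n(\hat\theta_k-\theta_k)$ and of the empirical processes of all the $\boldsymbol Z_{\boldsymbol i}$.

For bounded measurable functions $g_k$ on $\mathcal X_k$, extended by zero, and for $\boldsymbol z\in I^K$, define
$$\mathcal A_n(\boldsymbol z,\boldsymbol g)=\{\zeta_k(\boldsymbol X_k)+n^{-1/2}g_k(\boldsymbol X_k)\le z_k\text{ for all }k\},$$
$$(\Lambda\boldsymbol g)(\boldsymbol z)=-\sum_k\mathrm E\{\partial_kF(\boldsymbol z-\boldsymbol\sigma)\,g_k^*\},\qquad g_k^*=g_k(e^{z_k-\sigma_k}\boldsymbol S_k).$$
The gradient of $F$ is bounded and continuous. Hence $\Lambda$ is a bounded linear operator that maps continuous functions to continuous functions.

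Fix a continuous $\boldsymbol g$. The value of $g_k(\boldsymbol X_k)$ matters only when $\zeta_k(\boldsymbol X_k)-z_k=O(n^{-1/2})$. In that case it differs from $g_k^*$ by at most some deterministic $\tau_n\to0$, by uniform continuity. Thus $\Pr\mathcal A_n(\boldsymbol z,\boldsymbol g)$ lies between the two values
$$\mathrm EF\{\boldsymbol z-\boldsymbol\sigma-n^{-1/2}(\boldsymbol g^*\pm\tau_n\mathbf 1)\}.$$
The mean value theorem and dominated convergence give, uniformly on $I^K$,
$$\sqrt n\{\Pr\mathcal A_n(\boldsymbol z,\boldsymbol g)-T_{\boldsymbol i}(\boldsymbol z)\}\to(\Lambda\boldsymbol g)(\boldsymbol z).$$
Let $\mathbb G_n=\sqrt n(\mathbb P_n-\Pr)$. Applying (B.1) with $v\asymp n^{-1/2}$ also gives
$$\sup_{\boldsymbol z\in I^K}|\mathbb G_n\mathcal A_n(\boldsymbol z,\boldsymbol g)-\mathbb G_n\mathcal A_n(\boldsymbol z,\boldsymbol 0)|=o_P(1).$$

Given $\eta>0$, tightness provides finitely many continuous $\boldsymbol g$ such that, with probability eventually at least $1-\eta$, $\sqrt n\boldsymbol D$ is within $\eta$ of one of them. For that $\boldsymbol g$,
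$$\mathbb P_n\mathcal A_n(\boldsymbol z,\boldsymbol g+\eta)\le\hat T_{\boldsymbol i}(\boldsymbol z)\le\mathbb P_n\mathcal A_n(\boldsymbol z,\boldsymbol g-\eta).$$
Observations outside the sets $\mathcal X_k$ are handled here by Lemma B.1(c). Apply the two preceding limits to the finitely many functions $\boldsymbol g\pm\eta$, and let $\eta\to0$. Uniformly on $I^K$, we obtain
$$\sqrt n(\hat T_{\boldsymbol i}-T_{\boldsymbol i})(\boldsymbol z)=\mathbb G_n\{\boldsymbol Z_{\boldsymbol i}\le\boldsymbol z\}+\Lambda(\sqrt n\boldsymbol D)(\boldsymbol z)+o_P(1).\tag{B.8}$$

The same argument with a single cluster gives an expansion of each $\hat H_{ki}$. On the event $\hat m_k=d_k$, the vector $\hat{\boldsymbol c}_k$ is a Fréchet differentiable function of $(\hat\theta_k,\hat H_{k1},\dots,\hat H_{kd_k})$, so the delta method applies to it. Finally,
$$\hat Q(\boldsymbol u)-Q(\boldsymbol u)=\sum_{\boldsymbol i}(\hat c_{\boldsymbol i}-c_{\boldsymbol i})\hat T_{\boldsymbol i}(\hat{\boldsymbol z})+\sum_{\boldsymbol i}c_{\boldsymbol i}(\hat T_{\boldsymbol i}-T_{\boldsymbol i})(\hat{\boldsymbol z})+F(\hat{\boldsymbol z})-F(\boldsymbol z).$$
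The limits in (B.8) have continuous paths, so $\hat{\boldsymbol z}$ may be replaced by $\boldsymbol z$ in both sums at a cost of $o_P(n^{-1/2})$. The last difference can be linearized in the $\hat\theta_k-\theta_k$, because $F$ is $C^1$. Up to $o_P(1)$, $\sqrt n(\hat Q-Q)$ is therefore a bounded linear image of the jointly asymptotically Gaussian terms in (B.7) and (B.8). This linear map preserves continuity of paths, which completes the proof. ∎
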